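# What One Curious Agent Learns from State Decomposition with Constant Private Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the privacy-preserving controller of Duan, Liu, Lv and Wen for multi-channel systems, each agent couples a hidden substate to its visible state through a constant private weight. This paper determines what one honest-but-curious agent learns from this mechanism, with any number of hidden substates attached to each visible state. Let the network be connected with public symmetric weights, and let the private weights be generic. Suppose that the agent records exact messages from a run that starts away from consensus and has at least twice as many rounds as there are substates. It then learns all private weights and data, up to exactly the network symmetries that fix it and its neighbors. This is at least as much as it learns without decomposition, and on some networks much more. The proof rests on an inverse spectral theorem for graphs with pendant edges. For the original mechanism with $N$ agents, generic private weights and data of rank $N$, an explicit attack recovers the unlabeled weights and data from $2N+1$ rounds of any one agent's messages.

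**Index Terms:** Cooperative control, Privacy, State decomposition, Inverse eigenvalue problem

## I. Introduction

Agents that jointly stabilize a multi-channel plant exchange information about their actuators, sensors and estimates [2], [3]. Duan, Liu, Lv and Wen [1] proposed to protect this information by state decomposition. Their mechanism is unusually economical. All network weights are public, and each agent keeps one private number, which it uses in every round. This paper calls that number a *key* and asks how much the keys hide.

### A. Related Works

State decomposition is due to Wang [4] and has been extended to dynamic and push-sum consensus [5], [6]. The privacy proof in [4] uses private weights, including edge weights, that are arbitrary in the first round. Other methods add correlated masks [7] or design auxiliary states that make the data unobservable [8]. The mechanism in [1] has none of these features. Still, Theorem 3 of [1] asserts that an agent is protected whenever it has a neighbor that the adversary cannot hear.

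When all weights are known, leakage from a linear iteration is a question of observability [9], [10]. El Mrini, Cyffers and Bellet [11] built reconstruction attacks on this fact, and noted the difficulty of describing the exposed nodes in graph terms. Wu et al. [12] recover parameters of a hidden opinion layer from a second-order recursion written in node coordinates. Section III-C also uses a second-order recursion, but one agent's messages reveal it only up to an unknown similarity.

Unknown weights lead to inverse spectral problems. Friedland [13] showed that a prescribed spectrum leaves finitely many choices for an unknown diagonal. Kappeler [14] studied isospectral potentials on periodic lattices. Blåsten et al. [15] obtained uniqueness from eigenvalues and boundary values of eigenvectors, under a structural condition on the graph. Generic simplicity of Laplacian eigenvalues is known when all edge weights vary [16].

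### B. Motivations

These results do not decide what constant keys protect. The observability attacks need the iteration matrix, which contains the keys. Finitely many candidate key vectors could still give very different data. Moreover, the public weights cannot be assumed generic, because common weight rules produce repeated eigenvalues.

Two questions therefore arise: 1) exactly which keys and data are consistent with what one agent sees; 2) whether they can be computed efficiently.

### C. Contributions

The following results assume a connected network with public weights, generic constant keys and exact messages.

1. For symmetric weights, the spectrum of the decomposed network determines the keys up to symmetry (**Theorem 1**). This gives the exact ambiguity left after a sufficiently long run that starts away from consensus (**Theorem 2**). Both results allow any number of hidden substates. In particular, Theorem 3 of [1] is false (**Corollary 1**).
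2. For the mechanism of [1] and data of rank $N$, linear algebra and one eigenvalue problem recover the unlabeled keys and data from $2N+1$ rounds (**Theorem 3**). The network may be directed.
3. Under the conditions of Theorem 2, decomposition reveals everything that unprotected fusion reveals. On some networks it also exposes $N-3$ agents whom unprotected fusion hides (**Theorem 4**).

### D. Organization and Notations

Section II formulates the problem, Section III states the results, Section IV revisits the example of [1], and Section V concludes. The proofs are in the appendices.

*Notations:* $e_v$ is a standard basis vector, $\mathbf 1$ is the all-ones vector, and $E_k$ is the $k$-th elementary symmetric polynomial. For a permutation $\sigma$, the vector $y^\sigma$ has entries $y_{\sigma(v)}$. A property is *generic* if it holds outside the zero set of a nonzero polynomial. It then has probability one under any distribution with a density.

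## II. Preliminaries and Problem Formulation

### A. System Model

The plant is
$$s_{k+1}=As_k+\sum_{i=1}^N B^iu_k^i,\qquad y_k^i=C^is_k,\qquad i\in\mathcal V=\{1,\dots,N\},$$
with $N\ge2$. The public matrix $W=[w_{ij}]$ is row-stochastic with positive diagonal. Agent $i$ hears the agents in $\mathcal N_i=\{j:w_{ij}>0\}$. Write $\mathcal L=[\ell_{ij}]=I-W$.

**Assumption 1.** The graph of $W$ is strongly connected.

**Assumption 2.** $W$ is symmetric.

In [1], scalar data $x^i$ are fused by a *run* of $M$ rounds:
$$\begin{aligned}
\alpha_0^i&=\pi_ix^i,\qquad \beta_0^i=(1-\pi_i)x^i,\\
\alpha_{l+1}^i&=\sum_jw_{ij}\alpha_l^j-\epsilon\pi_i(\alpha_l^i-\beta_l^i),\\
\beta_{l+1}^i&=\beta_l^i+\epsilon\pi_i(\alpha_l^i-\beta_l^i).
\end{aligned}\tag{1}$$
Here $\epsilon\in(0,2/3)$ is public and $\pi_i\in(0,1)$ is private. Agent $i$ transmits $\alpha_0^i,\dots,\alpha_{M-1}^i$ and outputs $\alpha_M^i+\beta_M^i$. Some displays in [1] contain misprints, so all matrices below are derived from (1).

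The controller applies (1) entrywise, always with the same $\pi_i$, to three kinds of data.

| Data of agent $i$ | Rounds | Output |
|---|---|---|
| $NB^i(B^i)^T$ | $M_3$ | $\mathcal B^i$ |
| $N(C^i)^TC^i$ | $M_4$ | $\mathcal C^i$ |
| $x_{k+1}^i$, at every step $k\ge0$ | $M_2$ | $z_{k+1}^i$ |

The online data and the inputs are
$$x_{k+1}^i=Az_k^i+NB^iu_k^i+NL^i(y_k^i-C^iz_k^i),\qquad u_k^i=K^iz_k^i.\tag{2}$$
The gains are $K^i=-(B^i)^T\Phi(\mathcal B^i)$ and $L^i=\Psi(\mathcal C^i)(C^i)^T$, where $\Phi$ and $\Psi$ are public maps built from Riccati equations.

We study a more general mechanism. Agent $i$ has a public number $h_i\ge1$ of hidden substates, indexed by a set $\mathcal H_i$. Let $\mathcal H$ be the disjoint union of these sets, $h=|\mathcal H|$, and $D=N+h$. A substate $a\in\mathcal H_i$ is coupled to $\alpha^i$ by a key $p_a$. Put $d_a=e_i-e_a\in\mathbb R^D$ and
$$T=\operatorname{diag}\{\mathcal L,0_h\},\qquad S(p)=\sum_{a\in\mathcal H}p_ad_ad_a^T,\qquad \tilde{\mathcal L}(p)=T+S(p).$$
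The vector $\gamma_l$ of all substates obeys
$$\gamma_{l+1}=(I-\tilde{\mathcal L}(p))\gamma_l.\tag{3}$$
Its first $N$ entries are the messages $\alpha_l^i$. The datum $x^i$ is the sum of the initial substates of agent $i$. Mechanism (1) has $h_i=1$ and $p_i=\epsilon\pi_i$.

**Definition 1.** The *view* of agent $\zeta$ in a run consists of its own keys, its own initial substates, and the messages $\alpha_l^j$ with $j\in\mathcal N_\zeta$ and $0\le l<M$.

**Definition 2.** $\Gamma$ is the group of permutations $\sigma$ of $\mathcal V\cup\mathcal H$ such that $\sigma(\mathcal V)=\mathcal V$, $w_{\sigma(i)\sigma(j)}=w_{ij}$ and $\sigma(\mathcal H_i)=\mathcal H_{\sigma(i)}$. The subgroup $\Gamma_\zeta$ consists of those that fix every element of $\mathcal N_\zeta\cup\mathcal H_\zeta$.

For (1), $\Gamma$ is the automorphism group of the weighted graph.

### B. Problem of Interest

Relabeling the keys and substates by an element of $\Gamma_\zeta$ leaves the view of $\zeta$ unchanged. The first task is to decide whether any other change does so. The second is to compute the keys and data from the messages.

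**Remark 1.** Only the true keys will be assumed generic. They are compared with every competing key vector, however distant or degenerate. Counting equations or checking a Jacobian does not exclude such competitors.

## III. Main Results

### A. Spectral Identification of the Keys

Let $\chi(s,p)=\det(sI+\tilde{\mathcal L}(p))$.

**Lemma 1.** Suppose Assumption 1 holds.

1. $\chi=s\chi_0$, where $\chi_0$ is irreducible in $\mathbb R[s,p]$ and $\chi_0(0,p)=\kappa\prod_ap_a$ for a constant $\kappa>0$.
2. For generic $p$, the eigenvalues of $\tilde{\mathcal L}(p)$ are simple, and $(e_j^T,\tilde{\mathcal L}(p))$ is observable for every $j\in\mathcal V$.
3. Let $\gamma_0(p)$ be a polynomial vector whose entries are not all the same polynomial. For generic $p$, the vectors $\tilde{\mathcal L}(p)^k\gamma_0(p)$, $1\le k<D$, are linearly independent.

Appendix A contains the proof. By this lemma, the keys make the network observable from every agent. Any protection must therefore come from their secrecy, which the next theorem removes.

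**Theorem 1.** Suppose Assumptions 1 and 2 hold. For generic $p$, a vector $p'\in\mathbb C^h$ satisfies $\chi(\cdot,p')=\chi(\cdot,p)$ if and only if $p'=p^\sigma$ for some $\sigma\in\Gamma$.

Appendix B contains the proof. In graph terms, take any connected graph with positive edge weights, and attach at least one pendant edge to every vertex. The Laplacian spectrum then determines generic pendant weights up to automorphism.

Assumption 2 cannot simply be dropped. On a directed circle with equal weights and $h_i=1$, the polynomial $\chi$ is symmetric in all the keys.

### B. Exact Leakage to One Agent

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Let $\gamma_0(p)$ be as in Lemma 1, and let $M\ge2D$. For generic $p$, the following statements hold for every $\zeta\in\mathcal V$.

1. A real pair $(p',\gamma_0')$ gives $\zeta$ the same view as $(p,\gamma_0(p))$ if and only if
$$(p',\gamma_0')=(p^\sigma,\gamma_0(p)^\sigma)\quad\text{for some }\sigma\in\Gamma_\zeta.$$
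2. In every further run with the same keys and at least $D$ rounds, the view determines the initial state up to the same $\sigma$. These initial states may be arbitrary.

Appendix C contains the proof. The theorem covers (1) for every fixed nonzero data vector. By conditioning, it also covers random initial substates that are independent of the keys and not all equal.

**Corollary 1.** Consider the controller of [1] under Assumptions 1 and 2. Suppose that some $B^i\ne0$, that $M_3\ge4N$, and that $M_2,M_4\ge2N$. For generic $\pi$, the views of any agent $\zeta$ determine
$$\pi_i,\quad B^i(B^i)^T,\quad (C^i)^TC^i,\quad z_k^i,\quad B^iu_k^i,\quad L^iy_k^i\qquad(i\in\mathcal V,\ k\ge1)$$
up to one common relabeling in $\Gamma_\zeta$. For $i\in\mathcal N_\zeta$, these quantities are determined uniquely.

This is also proved in Appendix C. The two Gram matrices fix $B^i$ and $C^i$ up to orthogonal changes of input and output coordinates. For a single-input neighbor, only the sign of $B^i$ remains unknown.

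**Remark 2.** Theorem 3 of [1] claims that a neighbor $i$ is protected when $\mathcal N_i\not\subset\mathcal N_\zeta$. Its proof treats the unheard messages of a third agent as free unknowns. Those messages also obey (1), so the number of unknowns in a run does not grow with its length. Corollary 1 contradicts the claim. It does not concern the stabilization results of [1].

### C. An Explicit Attack

Theorem 2 does not supply an efficient procedure. For (1), one is available when the data are sufficiently varied.

Place the data of $d$ scalar runs in the columns of $X\in\mathbb R^{N\times d}$. They may be different matrix entries or belong to different time steps. The messages of an agent $j$ then form rows $\alpha_l^j\in\mathbb R^{1\times d}$.

Let $P=\operatorname{diag}\{p_i\}$. After a known transformation, these rows satisfy a second-order recursion whose matrix polynomial is similar to $\lambda^2I-\lambda(\mathcal L+2P)+P\mathcal L$. Doubling the leading coefficient separates the keys from the network:
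$$2\lambda^2I-\lambda(\mathcal L+2P)+P\mathcal L=(\lambda I-P)(2\lambda I-\mathcal L).\tag{4}$$
The keys now appear as eigenvalues and the data as left eigenvectors.

> **Algorithm 1: Recovery from the messages of agent $j$**
>
> **Input:** $\epsilon$, the eigenvalues of $W$, and $\alpha_0^j,\dots,\alpha_{2N}^j$.
>
> 1. Set $\xi_0=0$ and $\xi_{k+1}=\epsilon\big(\xi_k-\sum_{l=0}^k(-1)^l\binom kl\alpha_l^j\big)$ for $0\le k\le2N$.
> 2. Select $N$ independent columns of the matrix with rows $\xi_0,\dots,\xi_{2N-1}$, and record how the others depend on them. Use only these columns in Steps 3–7.
> 3. Solve $\xi_{k+2}=\xi_{k+1}R_1-\xi_kR_0$, $0\le k<2N$, for $R_0,R_1\in\mathbb R^{N\times N}$.
> 4. Let $R(\lambda)=2\lambda^2I-\lambda R_1+R_0$. Delete the eigenvalues of $\mathcal L/2$ from the roots of $\det R$. Let the remaining roots form $\hat P=\operatorname{diag}\{\hat p_i\}$.
> 5. Let row $i$ of $\hat Z$ span the left kernel of $R(\hat p_i)$.
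> 6. Let $v$ span the kernel of $\hat ZR_1\hat Z^{-1}-2\hat P$. Divide row $i$ of $\hat Z$ by $v_i$.
> 7. Multiply $\hat Z$ by the scalar that makes one of its rows equal to $\epsilon\alpha_0^j$.
>
> **Output:** $\hat\pi_i=\hat p_i/\epsilon$, $\hat W=I+2\hat P-\hat ZR_1\hat Z^{-1}$, and $\hat X=\hat P^{-1}\hat Z$ with its other columns restored from Step 2.

**Theorem 3.** Consider (1) under Assumption 1, and suppose that

- (C1) the pair $(e_j^T,\tilde{\mathcal L}(p))$ is observable;
- (C2) the keys are distinct, and none is an eigenvalue of $\mathcal L/2$.

Both conditions hold for generic keys. For every $X$ of rank $N$, Algorithm 1 returns
$$\hat\pi=\Sigma\pi,\qquad \hat X=\Sigma X,\qquad \hat W=\Sigma W\Sigma^T$$
for one permutation matrix $\Sigma$. It needs $O(N^2d)$ arithmetic operations and one eigenvalue problem of size $2N$.

Appendix D contains the proof. The data may depend on the keys, and the attacker may be an outsider tapping one link. Naming the recovered rows amounts to finding an isomorphism between the weighted graphs $\hat W$ and $W$.

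Measurement noise can supply the rank condition.

**Corollary 2.** Suppose Assumption 1, (C1) and (C2) hold, $M_2\ge2N+1$, and every $L^i\ne0$. Let each measurement contain additive Gaussian noise with positive definite covariance, independent across agents and independent of the current plant state and the past. With probability one, the online data of the first $N$ steps have rank $N$, so Theorem 3 applies to them.

This is also proved in Appendix D.

### D. Comparison with Unprotected Fusion

Without decomposition, agent $\zeta$ sees $e_j^TW^lx$ for $j\in\mathcal N_\zeta$ and $l\ge0$. Call this the *plain view* of the data vector $x$.

**Theorem 4.**

1. Under the conditions of Theorem 2, the view of $\zeta$ determines its entire plain view of the same data.
2. For every $N\ge6$, there are an agent $\zeta$ and a matrix $W$ satisfying Assumptions 1 and 2 with the following property. For each of $N-3$ agents, every real value of its datum is consistent with the plain view. In contrast, for any fixed $x\ne0$ and generic $\pi$, the view of $4N$ rounds of (1) determines $x$ uniquely.

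Appendix E contains the proof.

### E. Analysis of the Number of Rounds

Some lower bound on the run length is necessary. If $M<N$, the linear map $x\mapsto(\alpha_0^j,\dots,\alpha_{M-1}^j)$ has a kernel even when the keys are known. The length $2N+1$ in Theorem 3 is therefore optimal up to a factor of about two.

One might try to keep the runs short. However, the sufficient stability condition in Theorem 2 of [1] implies
$$\tilde\lambda^{2M_2}<1/8,\tag{5}$$
where $\tilde\lambda$ is the second largest eigenvalue modulus of $I-\tilde{\mathcal L}(p)$. Indeed, it bounds $\tilde\lambda^{2M_2}$ by $\theta^2/(2(1+\theta)^2)$ times a factor of at most one, with $\theta\in(0,1)$.

**Proposition 1.** Consider (1) under Assumptions 1 and 2, with $N\ge3$ and independent uniform $\pi_i\in(0,1)$. With probability at least $1-e^{-1/(3\epsilon)}$, every $M_2$ satisfying (5) is at least $2N+1$.

Appendix F contains the proof. For the value $\epsilon=0.1$ used in [1], this probability exceeds $0.96$ on every such network.

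**Remark 3.** The results do not cover time-varying keys or private edge weights, and they do not contradict [4]. They assume exact messages, as [1] does. No bound on the numerical conditioning of Algorithm 1 is claimed.

**Remark 4.** For a single run with symmetric $W$, the masking idea of [7] gives the protection intended in [1]. Let each agent send a fresh random number $r_i$ to its neighbors, and fuse $x-\mathcal Lr$ in place of $x$. If $q\in\mathcal N_i\setminus\mathcal N_\zeta$, all pairs $(x+t\mathcal Le_q,\ r+te_q)$ look the same to $\zeta$, while their $i$-th datum ranges over $\mathbb R$.

## IV. Example

We verify the conditions of Theorem 3 by hand for the transportation example of [1]. Four robots communicate along the directed circle $1\to2\to3\to4\to1$, and Robot 2 is curious. The parameters are
$$p=(0.013,\ 0.025,\ 0.033,\ 0.042),\qquad B^i=\tfrac15[0,0,\cos\theta_i,\sin\theta_i]^T,$$
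with angles $45^\circ,60^\circ,90^\circ,135^\circ$. Also $C^1=e_1^T$, $C^2=e_2^T$ and $C^3=C^4=0$. The weights are not listed in [1], so we take $w_{ii}=w_{i,i-1}=1/2$.

The eigenvalues of $\mathcal L/2$ are $0$, $(1\pm\sqrt{-1})/4$ and $1/2$. Hence (C2) holds.

For (C1), an eigenvector of $\tilde{\mathcal L}(p)$ with eigenvalue $\mu$ satisfies
$$(p_i-\mu)\beta^i=p_i\alpha^i,\qquad (\tfrac12+p_i-\mu)\alpha^i-p_i\beta^i=\tfrac12\alpha^{i-1}.$$
If $\mu=p_j$, then $\alpha^j=0$, and for $i\ne j$,
$$\Big(\frac12-\frac{\mu(2p_i-\mu)}{p_i-\mu}\Big)\alpha^i=\frac12\alpha^{i-1}.$$
The second fraction has modulus at most $0.042\cdot0.071/0.008<1/2$. The whole vector would vanish, so $\mu$ is not a key. Then $\alpha^i=0$ forces $\beta^i=0$ and $\alpha^{i-1}=0$. Hence no eigenvector has $\alpha^1=0$, which proves (C1) for $j=1$.

The entries $(1,1)$ and $(2,2)$ of $4(C^i)^TC^i$, together with the entries $(3,3)$ and $(4,4)$ of $4B^i(B^i)^T$, give
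$$X=\begin{bmatrix}4&0&0.08&0.08\\0&4&0.04&0.12\\0&0&0&0.16\\0&0&0.08&0.08\end{bmatrix},$$
which is nonsingular. Nine rounds of Robot 1's messages in each of the two gain-design stages therefore reveal all four keys and all four angles modulo $180^\circ$. Step 7 identifies the row of Robot 1, and $\hat W$ identifies the others. This happens although $\mathcal N_1=\{1,4\}\not\subset\mathcal N_2=\{1,2\}$.

## V. Conclusion

On a connected network with public symmetric weights, generic constant keys hide only a relabeling of the agents and their substates, once a sufficiently long nontrivial run is observed exactly. Attaching more hidden substates to the visible states does not change this. For the mechanism of [1], data of rank $N$ can also be recovered efficiently. Leakage from short runs and from quantized messages remains open.

## Appendix A: The Proof of Lemma 1

Define
$$\delta_i(s,p)=1+\sum_{a\in\mathcal H_i}\frac{p_a}{s+p_a},\qquad \Delta=\operatorname{diag}\{\delta_i\}.$$
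Eliminating the hidden coordinates by a Schur complement gives
$$\chi(s,p)=\det(\mathcal L+s\Delta)\prod_a(s+p_a).\tag{6}$$
We have $\det\mathcal L=0$. The principal minors of $\mathcal L$ of order $N-1$ are positive, because proper principal submatrices of $W$ have spectral radius below one. Since $\delta_i(0,p)=h_i+1$, expanding (6) at $s=0$ gives $\chi=s\chi_0$ and $\chi_0(0,p)=\kappa\prod_ap_a$ with $\kappa>0$.

Suppose $\chi_0=fg$ with nonconstant factors. As $\chi_0$ is monic in $s$, both factors have positive degree in $s$. Each key enters through a rank-one matrix, so $\chi_0$ has degree one in it. Each key therefore occurs in exactly one factor.

If one factor contains no key, it has a root $s_0\in\mathbb C$, and $s_0\ne0$ because $\chi_0(0,\cdot)\not\equiv0$. As $p$ varies, the vector $(\delta_i(s_0,p))_i$ covers an open subset of $\mathbb C^N$. By (6), $\det(\mathcal L+s_0\Delta)$ vanishes identically in the $\delta_i$. This is impossible, since its coefficient of $\delta_1\cdots\delta_N$ is $s_0^N$.

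Hence $f$ contains a key $p_a$ and $g$ contains another key $p_b$, say with $a\in\mathcal H_i$ and $b\in\mathcal H_j$. For positive $s$ and $p$, put $Y=(sI+\tilde{\mathcal L})^{-1}$. The factorization gives
$$0=\partial_{p_a}\partial_{p_b}\log|\chi|=-(d_a^TYd_b)(d_b^TYd_a).$$
Solving for the hidden coordinates of $Yd_b$ gives
$$d_a^TYd_b=\frac{s^2\,[(\mathcal L+s\Delta)^{-1}]_{ij}}{(s+p_a)(s+p_b)}.$$
This is positive, because an irreducible nonsingular M-matrix has an entrywise positive inverse. The same holds with $a$ and $b$ exchanged, a contradiction. Part 1 follows.

By Gauss's lemma, $\chi_0$ is irreducible over the field $\mathbb R(p)$. It is thus separable, and it is coprime to $s$. The discriminant of $\chi$ is nonzero, so the eigenvalues are generically simple.

Over $\mathbb R(p)$, the kernel of $\tilde{\mathcal L}$ is spanned by $\mathbf 1$, so $\tilde{\mathcal L}\gamma_0\ne0$. By the Cayley–Hamilton theorem, $\chi_0(-\tilde{\mathcal L},p)$ annihilates this vector. By irreducibility, its minimal polynomial has degree $D-1$. Hence some maximal minor of $[\tilde{\mathcal L}\gamma_0,\dots,\tilde{\mathcal L}^{D-1}\gamma_0]$ is a nonzero polynomial. This proves Part 3.

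The same argument shows that the rows $e_j^T\tilde{\mathcal L}^k$, $1\le k<D$, are generically independent. They annihilate $\mathbf 1$, whereas $e_j^T$ does not. This gives observability and completes Part 2. ∎

## Appendix B: The Proof of Theorem 1

Elements of $\Gamma$ act by permutation similarities, which proves sufficiency.

For necessity we let the keys grow, a standard device in inverse eigenvalue problems. Write $p=u/\tau$, so that $\tau\tilde{\mathcal L}(p)=S(u)+\tau T$. By Lemma 1, the spectrum fixes the product of the keys. We show that a second-order expansion of this one invariant encodes the whole weighted graph.

**Step 1: the stars.** The matrix $S(u)$ is block diagonal, with one star on $\{i\}\cup\mathcal H_i$ for each agent. As in (6), the polynomial $\det(sI+\cdot)$ of this block is
$$s\,\delta_i(s,u)\prod_{a\in\mathcal H_i}(s+u_a)=s\sum_{k=0}^{h_i}(k+1)E_k(u_{\mathcal H_i})s^{h_i-k}.$$
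Apart from one zero, its eigenvalues $\nu_a$, $a\in\mathcal H_i$, therefore satisfy
$$E_k(\nu_{\mathcal H_i})=(k+1)E_k(u_{\mathcal H_i}).\tag{7}$$
So the spectrum of a star determines its weights up to order.

Suppose the $u_a$ are distinct and positive. Then $\delta_i(-\nu,u)$ has a zero between consecutive weights of the star and one above the largest. The $\nu_a$ of each star are thus distinct and positive. By (7) and the Vandermonde determinant, $u\mapsto\nu$ is a local diffeomorphism there.

**Step 2: the expansion.** Let $u^\circ\in\mathbb C^h$ be any point at which all $h$ numbers $\nu_a$ are distinct and nonzero. Its entries are nonzero by (7). Near $(u^\circ,0)$, the matrix $S(u)+\tau T$ has simple eigenvalues $\mu_a(u,\tau)$, holomorphic in $(u,\tau)$, with $\mu_a(u,0)=\nu_a(u)$. Put $y_a=1/\mu_a$. We claim that, uniformly near $u^\circ$,
$$\log\frac{\prod_a\mu_a}{\prod_a\nu_a}=\tau F_1(y)+\tau^2F_2(y)+O(\tau^3).\tag{8}$$
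The polynomials $F_1$ and $F_2$ do not depend on $u^\circ$. They are
$$F_1=\sum_i\ell_{ii}g_i,\qquad F_2=-\frac12\sum_{i,j}\ell_{ij}^2g_ig_j+\sum_i\rho_iq_i,$$
where
$$g_i(y)=\frac{E_1(y_{\mathcal H_i})}{h_i(h_i+1)},\qquad
q_i(y)=\frac1{h_i(h_i+1)}\Big(\sum_{a\in\mathcal H_i}y_a^2-\frac{2E_2(y_{\mathcal H_i})}{h_i-1}\Big),$$
$$\rho_i=\frac{\ell_{ii}^2}{h_i(h_i+1)}+\sum_j\frac{\ell_{ij}^2}{h_j+1}>0.$$
The term with $E_2$ is omitted when $h_i=1$.

To prove (8), let $\Omega_a$ be the spectral projector of $S(u)$ for $\nu_a$. For $a\in\mathcal H_i$, its block on $\mathcal V$ is $\omega_ae_ie_i^T$ for a scalar $\omega_a$. The projector $\Omega_0$ for the semisimple eigenvalue zero has block $\operatorname{diag}\{1/(h_j+1)\}$ on $\mathcal V$. The perturbation formula for a simple eigenvalue [17, Ch. II, §2] reads
$$\mu_a=\nu_a+\tau\operatorname{tr}(T\Omega_a)+\tau^2\Big(\sum_{b\ne a}\frac{\operatorname{tr}(T\Omega_aT\Omega_b)}{\nu_a-\nu_b}+\frac{\operatorname{tr}(T\Omega_aT\Omega_0)}{\nu_a}\Big)+O(\tau^3).$$
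For $a\in\mathcal H_i$ and $b\in\mathcal H_j$, the three traces are
$$\ell_{ii}\omega_a,\qquad \ell_{ij}^2\omega_a\omega_b,\qquad \omega_a\sum_{k\in\mathcal V}\frac{\ell_{ik}^2}{h_k+1}.$$

Sum $\log(\mu_a/\nu_a)$ over $a$, and pair the terms using
$$\frac1{\nu_a(\nu_a-\nu_b)}+\frac1{\nu_b(\nu_b-\nu_a)}=-\frac1{\nu_a\nu_b}.$$
With $G_i=\sum_{a\in\mathcal H_i}\omega_a/\nu_a$ and $Q_i=\sum_{a\in\mathcal H_i}\omega_a/\nu_a^2$, the left side of (8) becomes
$$\tau\sum_i\ell_{ii}G_i+\tau^2\sum_{i,j}\ell_{ij}^2\Big(\frac{Q_i}{h_j+1}-\frac{G_iG_j}2\Big)+O(\tau^3).\tag{9}$$

Next, the $(i,i)$ entry of $(sI+S(u))^{-1}$ is
$$\frac1{s\delta_i(s,u)}=\frac1{(h_i+1)s}+\sum_{a\in\mathcal H_i}\frac{\omega_a}{s+\nu_a}.$$
Expand both sides at $s=0$. With $r_a=1/u_a$ and sums over $\mathcal H_i$, this gives
$$G_i=\frac{\sum r_a}{(h_i+1)^2},\qquad Q_i=\frac{\sum r_a^2}{(h_i+1)^2}-\frac{(\sum r_a)^2}{(h_i+1)^3}.$$
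On the same star, (7) gives $E_k(1/\nu)=\frac{h_i+1-k}{h_i+1}E_k(r)$. Hence $G_i=g_i(1/\nu)$ and $Q_i=q_i(1/\nu)$.

Finally, $1/\nu_a=y_a+\tau\ell_{ii}\omega_a/\nu_a^2+O(\tau^2)$. It follows that
$$G_i=g_i(y)+\frac{\tau\ell_{ii}q_i(y)}{h_i(h_i+1)}+O(\tau^2),\qquad Q_i=q_i(y)+O(\tau).$$
Substitution into (9) proves (8).

**Step 3: a permutation $\vartheta$ of $\mathcal H$ that preserves $F_1$ and $F_2$ extends to an element of $\Gamma$.** For $a\in\mathcal H_i$, the coefficient of $y_a$ in $F_1$ is
$$c_a=\frac{\ell_{ii}}{h_i(h_i+1)}>0.$$
For $b\in\mathcal H_j$ with $b\ne a$, let $-c_{ab}$ be the coefficient of $y_ay_b$ in $F_2$. If $i\ne j$, then
$$\frac{c_{ab}}{c_ac_b}=\frac{\ell_{ij}^2}{\ell_{ii}\ell_{jj}}\le1.\tag{10}$$
If $i=j$, then
$$c_{ab}=c_ac_b+\frac{2\rho_i}{h_i(h_i^2-1)}>c_ac_b.$$
Thus two substates belong to the same agent exactly when $c_{ab}>c_ac_b$.

Consequently, $\vartheta$ permutes the sets $\mathcal H_i$. The induced permutation of $\mathcal V$ preserves $h_i$, then $\ell_{ii}$ by the formula for $c_a$, and then $\ell_{ij}^2$ by (10). Since $\ell_{ij}\le0$ for $i\ne j$, it preserves $W$.

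**Step 4: conclusion.** Let $\mathcal E\subset\mathbb C^h$ consist of all $p$ that have an isospectral $p'$ outside their $\Gamma$-orbit. By Chevalley's theorem, a projection of a constructible set is constructible [18, Thm. 3.16]. So $\mathcal E$ is constructible. It therefore either lies in a hypersurface or contains $\{f\ne0\}$ for a nonzero polynomial $f$. The first case is the theorem. Assume the second.

Choose $u$ with distinct positive entries such that:

- (a) the top homogeneous part of $f$ does not vanish at $u$;
- (b) all $\nu_a(u)$ are distinct;
- (c) for every permutation $\vartheta$ of $\mathcal H$ and $k\in\{1,2\}$, the polynomial $F_k(y)-F_k(y^\vartheta)$ is either identically zero or nonzero at $y=1/\nu(u)$.

Such a $u$ exists because $u\mapsto\nu$ is a local diffeomorphism. By (a), $u/\tau\in\mathcal E$ for all small $\tau>0$. So there is a vector $u_\tau$ outside the $\Gamma$-orbit of $u$ for which $S(u_\tau)+\tau T$ and $S(u)+\tau T$ are isospectral.

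Let $\varphi_k(u,\tau)$ be the coefficient of $s^{D-k}$ in $\det(sI+S(u)+\tau T)$, and put $\varphi=(\varphi_1,\dots,\varphi_h)$. Each $\varphi_k$ is homogeneous of degree $k$, and $\varphi_k(u,0)=E_k(\nu)$. By (7), $\varphi(\cdot,0)$ vanishes only at the origin.

It follows that $u_\tau$ stays bounded as $\tau\to0$. Otherwise, divide the equations $\varphi_k(u_\tau,\tau)=\varphi_k(u,\tau)$ by $\|u_\tau\|^k$ and pass to a limit. This would give a unit vector at which $\varphi(\cdot,0)$ vanishes.

Take a sequence $\tau\to0$ along which $u_\tau\to u'$. The matrices $S(u')$ and $S(u)$ are isospectral, so Step 2 applies at both $u'$ and $u$. There is a permutation $\vartheta$ with $\nu_a(u')=\nu_{\vartheta(a)}(u)$. For small $\tau$ in the sequence,
$$\mu_a(u_\tau,\tau)=\mu_{\vartheta(a)}(u,\tau).$$

By Lemma 1, the entries of $u_\tau$ and $u$ have equal products. By (7), the products $\prod_a\nu_a$ are also equal. The left side of (8) is thus the same for both vectors. With $y=1/\mu(u,\tau)$, we obtain
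$$F_1(y)-F_1(y^\vartheta)+\tau\big(F_2(y)-F_2(y^\vartheta)\big)=O(\tau^2).$$
Letting $\tau\to0$ and using (c) shows that $\vartheta$ preserves $F_1$. Dividing by $\tau$ and repeating the argument shows that it preserves $F_2$.

By Step 3, $\vartheta$ extends to an element of $\Gamma$. By (7), $u'$ differs from $u^\vartheta$ only by permutations within stars, and these also belong to $\Gamma$. After applying one fixed element of $\Gamma$ to every $u_\tau$, we may assume that $u_\tau\to u$.

By (b) and Step 1, the Jacobian of $\varphi(\cdot,0)$ at $u$ is nonsingular. Hence $(v,\tau)\mapsto(\varphi(v,\tau),\tau)$ is injective near $(u,0)$. This forces $u_\tau=u$ for small $\tau$, contrary to the choice of $u_\tau$. ∎

## Appendix C: The Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Take $p$ with distinct entries for which the conclusions of Lemma 1 and Theorem 1 hold. For $\sigma\in\Gamma$, the pair $(p^\sigma,\gamma_0^\sigma)$ generates the trajectory $\gamma_l^\sigma$. If $\sigma\in\Gamma_\zeta$, the view is unchanged.

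Conversely, let $(p',\gamma_0')$ give the same view. The difference of two corresponding message sequences satisfies a monic linear recurrence of order $2D$. Its first $2D$ terms vanish, so the sequences agree for all $l$.

Let $v_k$ be orthonormal eigenvectors of $\tilde{\mathcal L}(p)$, with eigenvalues $\lambda_k$. Then
$$\alpha_l^\zeta=\sum_{k=1}^D(1-\lambda_k)^l(e_\zeta^Tv_k)(v_k^T\gamma_0).$$
Observability gives $e_\zeta^Tv_k\ne0$. By Part 3 of Lemma 1, the vectors $\tilde{\mathcal L}^m\gamma_0$, $1\le m<D$, span $\mathbf 1^\perp$. Hence $v_k^T\gamma_0\ne0$ whenever $\lambda_k\ne0$.

Geometric sequences with distinct ratios are linearly independent. All $D-1$ nonzero eigenvalues of $\tilde{\mathcal L}(p)$ are therefore eigenvalues of the symmetric matrix $\tilde{\mathcal L}(p')$. Zero is one as well. Theorem 1 gives $p'=p^\sigma$ with $\sigma\in\Gamma$.

The view includes the keys of $\zeta$, and all keys are distinct. So $\sigma$ fixes every element of $\mathcal H_\zeta$, and hence fixes $\zeta$. Write $\gamma_0'=\eta^\sigma$. Under the keys $p$, the initial states $\eta$ and $\gamma_0$ produce the same messages at $\zeta$. Observability gives $\eta=\gamma_0$.

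For $j\in\mathcal N_\zeta$, equality of messages now says that $e_{\sigma(j)}-e_j$ is orthogonal to every $\gamma_l$. The span of these vectors contains $\mathbf 1^\perp$, which contains $e_{\sigma(j)}-e_j$. Thus $\sigma(j)=j$, and $\sigma\in\Gamma_\zeta$. This proves Part 1.

The observability argument used only $D$ messages at $\zeta$ and no property of the initial state. It therefore also proves Part 2. ∎

*Corollary 1.* Choose an entry of $NB^i(B^i)^T$ that is nonzero for some $i$. These data do not depend on the keys, and $\alpha_0^i-\beta_0^i=(2\pi_i-1)x^i$ is a nonzero polynomial. Apply Part 1 of Theorem 2 to this run, with $D=2N$, and Part 2 to all other runs.

Up to one $\sigma\in\Gamma_\zeta$, this determines $\pi_i$, both Gram matrices and every $x_k^i$. Running (1) on these data gives $\mathcal B^i$, $\mathcal C^i$ and $z_k^i$. Then
$$B^iu_k^i=-B^i(B^i)^T\Phi(\mathcal B^i)z_k^i,\qquad L^iC^i=\Psi(\mathcal C^i)(C^i)^TC^i$$
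are known, and (2) yields $L^iy_k^i$. All these operations commute with the relabeling. ∎

## Appendix D: The Proofs of Theorem 3 and Corollary 2

*Theorem 3.* Condition (C1) is generic by Lemma 1, and (C2) excludes finitely many hyperplanes. We have
$$\tilde{\mathcal L}=\begin{bmatrix}\mathcal L+P&-P\\-P&P\end{bmatrix}.$$
Put $Z=PX$ and $J=\begin{bmatrix}0\\P^{-1}\end{bmatrix}$. Direct multiplication gives
$$\tilde{\mathcal L}J=\begin{bmatrix}-I\\I\end{bmatrix},\qquad \tilde{\mathcal L}^2J=\tilde{\mathcal L}J(\mathcal L+2P)-JP\mathcal L.\tag{11}$$

The initialization in (1) is $\gamma_0=(J-\epsilon^{-1}\tilde{\mathcal L}J)Z$. Also,
$$\sum_{l=0}^k(-1)^l\binom kl\alpha_l^j=e_j^T\tilde{\mathcal L}^k\gamma_0.$$
Since $e_j^TJ=0$, induction shows that Step 1 computes $\xi_k=e_j^T\tilde{\mathcal L}^kJZ$.

Let $\mathcal O$ have rows $e_j^T\tilde{\mathcal L}^k$, $0\le k<2N$. It is invertible by (C1). The matrix in Step 2 is $\mathcal OJPX$, whose columns satisfy exactly the same linear relations as those of $X$. We may therefore assume that $X$ is square and invertible.

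By (11), the equations in Step 3 are solved by
$$R_1=Z^{-1}(\mathcal L+2P)Z,\qquad R_0=Z^{-1}P\mathcal LZ.$$
The solution is unique, because the coefficient matrix $\mathcal O[\tilde{\mathcal L}J,\ -J]\operatorname{diag}\{Z,Z\}$ is invertible. Identity (4) gives
$$R(\lambda)=Z^{-1}(\lambda I-P)(2\lambda I-\mathcal L)Z.$$
By (C2), Step 4 returns the keys, and the left kernel of $R(p_i)$ is spanned by $e_i^TZ$.

After Step 5 we thus have $\hat P=\Sigma P\Sigma^T$ and $\hat Z=\Theta\Sigma Z$, where $\Sigma$ is a permutation matrix and $\Theta$ is invertible and diagonal. The matrix in Step 6 is $\Theta\Sigma\mathcal L\Sigma^T\Theta^{-1}$. By Assumption 1, its kernel is spanned by $\Theta\mathbf 1$. Step 6 therefore leaves a scalar multiple of $\Sigma Z$.

The rows of $Z$ are independent, and $\epsilon\alpha_0^j=e_j^TZ$. So Step 7 is unambiguous and gives $\hat Z=\Sigma Z$. The three output formulas follow.

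Steps 4 and 5 amount to one eigenvalue problem for a $2N\times2N$ companion matrix of $R$. Since $d\ge N$, the other steps take $O(N^2d)$ operations. ∎

*Corollary 2.* Suppose the columns collected so far have rank below $N$. Choose a nonzero vector $c$ orthogonal to them, as a measurable function of the past. Condition on the past and the current plant state. By (2), $\sum_ic_ix_{k+1}^i$ is then a constant plus $N\sum_ic_iL^in_k^i$, where $n_k^i$ is the new measurement noise.

This Gaussian vector has nonzero covariance, so it is almost surely nonzero. Some new column is thus not orthogonal to $c$. The rank increases at every step until it reaches $N$. ∎

## Appendix E: The Proof of Theorem 4

By Theorem 2, every data vector consistent with the view equals $x^\sigma$ for some $\sigma\in\Gamma_\zeta$. For $j\in\mathcal N_\zeta$,
$$e_j^TW^lx^\sigma=e_{\sigma(j)}^TW^lx=e_j^TW^lx.$$
This proves Part 1.

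For Part 2, take $\zeta=1$ and the symmetric weights
$$w_{12}=w_{13}=\frac1N,\qquad w_{2i}=\frac{i}{2N^2},\qquad w_{3i}=\frac{2N-i}{2N^2}\qquad(4\le i\le N).$$
There are no other edges. The diagonal entries that make the rows sum to one are positive. An element of $\Gamma_1$ fixes agents $1,2,3$, and the weights $w_{2i}$ are distinct. So $\Gamma_1$ is trivial, and Theorem 2 determines $x$.

Now let $v$ have entries $1,-2,1$ at three consecutive indices in $\{4,\dots,N\}$ and zeros elsewhere. Then $Wv=(1-1/N)v$, so $x$ and $x+tv$ have the same plain view for every real $t$. Since $N\ge6$, each $i\ge4$ lies in the support of such a $v$. ∎

## Appendix F: The Proof of Proposition 1

The probability that all keys exceed $1/(3N)$ is
$$\max\Big\{0,\ 1-\frac1{3\epsilon N}\Big\}^N\le e^{-1/(3\epsilon)}.$$
Suppose instead that $p_a\le1/(3N)$ for some hidden substate $a$. The vector $e_a-\mathbf 1/(2N)$ is orthogonal to $\mathbf 1$. Its Rayleigh quotient for $\tilde{\mathcal L}$ is
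$$\frac{2Np_a}{2N-1}\le t:=\frac2{6N-3}.$$
Hence $\tilde\lambda\ge1-t$. If $M_2\le2N$, the inequality $\ln(1-t)\ge-t/(1-t)$ and $N\ge3$ give
$$\tilde\lambda^{2M_2}\ge(1-t)^{4N}\ge\exp\Big(-\frac{8N}{6N-5}\Big)>e^{-2}>\frac18.$$
This contradicts (5). ∎

## References

[1] P. Duan, T. Liu, Y. Lv, and G. Wen, "Cooperative control of multi-channel linear systems with self-organizing private agents," arXiv:2305.15195, 2023.

[2] L. Wang, D. Fullmer, F. Liu, and A. S. Morse, "Distributed control of linear multi-channel systems," arXiv:1909.11823, 2019.

[3] T. Kim, D. Lee, and H. Shim, "Decentralized design and plug-and-play distributed control for linear multi-channel systems," arXiv:2011.09735, 2020.

[4] Y. Wang, "Privacy-preserving average consensus via state decomposition," *IEEE Trans. Autom. Control*, vol. 64, no. 11, 2019.

[5] K. Zhang et al., "Privacy-preserving dynamic average consensus via state decomposition: Case study on multi-robot formation control," arXiv:2008.03182, 2020.

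[6] X. Chen et al., "Privacy-preserving push-sum average consensus via state decomposition," arXiv:2009.12029, 2020.

[7] Y. Mo and R. M. Murray, "Privacy preserving average consensus," *IEEE Trans. Autom. Control*, vol. 62, no. 2, 2017.

[8] G. Ramos, A. P. Aguiar, S. Kar, and S. Pequito, "Distributed design of deterministic discrete-time privacy preserving average consensus for multi-agent systems through network augmentation," arXiv:2112.09914, 2021.

[9] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation and consensus using linear iterative strategies," *IEEE J. Sel. Areas Commun.*, vol. 26, no. 4, 2008.

[10] S. Pequito, S. Kar, S. Sundaram, and A. P. Aguiar, "Design of communication networks for distributed computation with privacy guarantees," in *Proc. IEEE Conf. Decision and Control*, 2014.

[11] A. El Mrini, E. Cyffers, and A. Bellet, "Privacy attacks in decentralized learning," in *Proc. ICML*, 2024.

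[12] X. Wu, G. Zhong, Y. C. Wang, and R. Niu, "Inferring private network structure from public opinions in two layer opinion dynamics," arXiv:2611.40460, 2026.

[13] S. Friedland, "Inverse eigenvalue problems," *Linear Algebra Appl.*, vol. 17, 1977.

[14] T. Kappeler, "Isospectral potentials on a discrete lattice. III," *Trans. Amer. Math. Soc.*, vol. 314, 1989.

[15] E. Blåsten, H. Isozaki, M. Lassas, and J. Lu, "Gel'fand's inverse problem for the graph Laplacian," arXiv:2101.10026, 2021.

[16] C. Poignard, T. Pereira, and J. P. Pade, "Spectra of Laplacian matrices of weighted graphs: Structural genericity properties," arXiv:1704.01677, 2017.

[17] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[18] J. Harris, *Algebraic Geometry: A First Course*. Springer, 1992.
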